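# Log-Permanent Bounds on the Worst Case Error of Hierarchical Variational Bayes in Linear Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the automatic relevance determination model (ARD), the fully factorized variational Bayes (VB) approach is asymptotically a James-Stein type shrinkage estimation when the lead field is orthogonal. We show how much of its accuracy is lost otherwise. We study the worst case squared error of the fitted field for the global VB solution, with known noise variance, in the large sample limit with currents of the order of the estimation error. For every lead field with N linearly independent columns and every time period U, this error is within absolute constant factors of U(N + log per K), where per K is the permanent of the inverse of the normalized Gram matrix. The maximum likelihood error is UN. For the empirical Bayes approach, the same holds with per K replaced by per K/det K. For an ill-posed lead field of rank N ≤ U, the best basis among the columns determines the error within a factor of order log N, and we construct lead fields for which this factor is necessary.

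## 1 Introduction

The automatic relevance determination model (ARD) [1] is a standard tool for linear inverse problems such as brain current estimation from magnetoencephalography (MEG) data [2]. Nakajima and Watanabe [3] analyzed a fully factorized variational Bayes (VB) approach in this model. They showed that each current is asymptotically a positive-part James-Stein (JS) shrinkage of its partial residual. This gives the estimator explicitly when the lead field is orthogonal. They left the effect of nonorthogonality open, and suggested that the VB approach might be less affected by it than a direct shrinkage estimation.

Later, the global VB solution was found for fully observed matrix factorization [4]. For the empirical Bayes (EB) approach, mean squared errors have been analyzed for orthogonal regressors and asymptotically at a fixed parameter [5, 6]. On the negative side, a particular design is known on which separable penalties have bad local minima [7], and lower bounds that depend on the design are known for convex penalties [8]. To our knowledge, the worst case error of the VB or the EB approach has not been determined for a given nonorthogonal lead field.

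In this paper, we determine it within constant factors for every well-posed lead field, assuming known noise variance and global optimization, and taking the large sample limit for the VB approach. The answer is the logarithm of a permanent. It shows that the orthogonal guarantee cannot be extended even to lead fields whose pairwise correlations tend to zero. Our construction adapts the semidefinite certificate that Anari, Gurvits, Oveis Gharan and Saberi [9] used to approximate permanents.

Section 2 describes the model and the estimators, and Section 3 defines the quantities to be compared. Section 4 contains the well-posed theorem, its ill-posed extension, and an example showing that the extension is tight. Consequences are discussed in Section 5, and Section 6 concludes.

## 2 Model

### 2.1 Linear Inverse Problem

We observe n independent copies of a field time series of length U. The field is linear in the currents at M sites, with normal noise of known variance σ². The lead field columns v⁰₁, …, v⁰_M are nonzero. Data orthogonal to their span play no role, so we discard them and denote the rank by N.

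Let V be the N × M matrix with the unit columns v_m = v⁰_m/‖v⁰_m‖. Multiply the sample mean by √n/σ, and the m-th current by √n‖v⁰_m‖/σ. The model becomes

$$Y=\theta+\xi,\qquad \theta=VX\in\mathbb R^{N\times U},\tag{1}$$

where ξ has independent standard normal entries and the m-th row x_m of X is the scaled current at the m-th site. We call V *well-posed* if M = N, and *ill-posed* if M > N. For matrices, ⟨·,·⟩ and ‖·‖ are the Frobenius inner product and norm, and ⪰ is the positive semidefinite order.

### 2.2 Variational and Empirical Bayes Approaches

For w ∈ [0,∞)^M and W = diag(w), put

$$A_w=VWV^t,\qquad \Sigma_w=I+A_w,\qquad T_w=I-\Sigma_w^{-1}.$$

Both estimators in this paper have the form

$$\hat\theta=T_{\hat w}Y,\qquad \hat w\in\arg\min_w F(w),\qquad F(w)=\langle Y,\Sigma_w^{-1}Y\rangle+U\ell(w),\tag{2}$$

with

$$\ell_{\rm VB}(w)=\sum_m\log(1+w_m),\qquad \ell_{\rm EB}(w)=\log\det\Sigma_w.\tag{3}$$

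We omit the subscript in statements that hold for both. Each ℓ is concave and coercive, with ℓ(0) = 0 and ℓ(w+w′) ≤ ℓ(w)+ℓ(w′). Hadamard's inequality gives ℓ_EB ≤ ℓ_VB.

The function Y ↦ max_w {⟨Y,T_wY⟩ − Uℓ(w)} is convex, and every minimizer ŵ gives its subgradient 2T_ŵY. Hence θ̂ is unique for almost every Y.

With ℓ_EB, Eq.(2) is the maximization of the marginal likelihood under x_m ∼ 𝒩(0, w_m I_U). The VB approach of [3] writes each current as a product b_m a_m^{(u)} with the priors 𝒩(0,c_b²) and 𝒩(0,c_a²), and minimizes the free energy over fully factorized posteriors.

**Lemma 1.** *Fix V, U, X, c_a and c_b. As n → ∞, the fitted field of the global VB solution converges almost surely and in mean square to Eq.(2) with ℓ_VB.*

The proof is in Appendix A. A similar replacement of a determinant by its diagonal was observed for the VB approach to blind deconvolution [10]. Minimizing F over a single w_m recovers the JS type relation of [3].

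## 3 Setting

### 3.1 Worst Case Error

Our object is

$$\mathcal E=\sup_\theta\ \mathbb E\|\hat\theta-\theta\|^2 .\tag{4}$$

The expectation is 2n times the generalization error of the plug-in distribution. For the VB approach, the limit in Lemma 1 is taken before the supremum. Thus the unscaled currents are of order n^{-1/2}, with arbitrary constants.

The maximum likelihood (ML) estimator θ̂ = Y has error NU and is minimax. Therefore every estimator satisfies

$$\mathcal E\ge NU.\tag{5}$$

### 3.2 Permanent of Lead Field

The permanent of an N × N matrix is per K = Σ_π Π_m K_{m,π(m)}, where π runs over all permutations. We use two known results for positive definite K:

$$\operatorname{per}K\ge\prod_mK_{mm},\tag{6}$$

$$\operatorname{per}K\le\min\{\det D: D\text{ diagonal},\ D\succeq K\}\le e^{(1+\gamma)N}\operatorname{per}K,\tag{7}$$

where γ < 0.58 is Euler's constant. Eq.(6) is due to Marcus [11], and Eq.(7) is Theorem 1 of [9].

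A *basis* B is a set of N linearly independent columns of V. Put K_B = (V_B^tV_B)^{-1}, and define

$$L_{\rm VB}=N+\min_B\log\operatorname{per}K_B,\qquad L_{\rm EB}=N+\min_B\log\frac{\operatorname{per}K_B}{\det K_B}.\tag{8}$$

The number 1/(K_B)_{mm} is the squared distance from v_m to the span of the other columns in B, so (K_B)_{mm} ≥ 1. Eq.(6) and Hadamard's inequality give L_VB ≥ L_EB ≥ N.

For a diagonal D ⪰ K_B, let h_B(D) be log det D in the VB case, and log det D − log det K_B in the EB case. By Eq.(7),

$$L\le N+h_B(D)\ \text{ for all }(B,D),\qquad h_B(D)\le L+0.58N\ \text{ for some }(B,D).\tag{9}$$

Note that D ⪰ K_B is equivalent to V_B D V_B^t ⪰ I.

## 4 Theoretical Analysis

### 4.1 Eliminable Fields

We call a field θ₀ *eliminable with slack* Δ ≥ 0 if

$$\langle\theta_0,T_w\theta_0\rangle\le U\ell(w)+\Delta\qquad\text{for all }w.\tag{10}$$

This means that, for the noiseless data θ₀, eliminating all the currents is within Δ of optimal. The next two lemmas show that large eliminable fields govern the worst case error.

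**Lemma 2.** *The residual R = Y − θ̂ of Eq.(2) is eliminable with zero slack.*

(Proof) Write Σ = Σ_ŵ and A_w = HH^t. Since Σ ⪰ I, the matrix inversion lemma gives

$$\Sigma^{-1}-\Sigma_{\hat w+w}^{-1}=\Sigma^{-1}H(I+H^t\Sigma^{-1}H)^{-1}H^t\Sigma^{-1}\succeq\Sigma^{-1}T_w\Sigma^{-1}.$$

Now use R = Σ^{-1}Y, F(ŵ) ≤ F(ŵ+w), and the subadditivity of ℓ. (Q.E.D.)

Since θ̂ − θ = ξ − R, a bound ‖R‖² ≤ r valid for all data implies

$$\mathcal E\le(\sqrt{NU}+\sqrt r)^2.\tag{11}$$

**Lemma 3.** *Let θ₀ be eliminable with slack Δ, and let the true field be tθ₀ with 0 < t < 1. Then every measurable choice of ŵ with F(ŵ) ≤ F(0) satisfies*

$$\mathbb E\|T_{\hat w}Y-t\theta_0\|^2\ge t^2\|\theta_0\|^2-\frac{t}{1-t}\Delta-\frac{t^2}{(1-t)^2}NU.\tag{12}$$

(Proof) Put T = T_ŵ and μ = TY. We use in turn F(ŵ) ≤ F(0), Eq.(10), and ⟨θ₀−Y, T(θ₀−Y)⟩ ≥ 0:

$$\langle Y,\mu\rangle\ge U\ell(\hat w)\ge\langle\theta_0,T\theta_0\rangle-\Delta\ge2\langle\theta_0,\mu\rangle-\langle Y,\mu\rangle-\Delta.$$

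Substituting Y = tθ₀ + ξ gives 2(1−t)⟨θ₀,μ⟩ ≤ 2⟨ξ,μ⟩ + Δ. Hence

$$\|\mu-t\theta_0\|^2\ge t^2\|\theta_0\|^2-\frac{t\Delta}{1-t}+\|\mu\|^2-\frac{2t}{1-t}\langle\xi,\mu\rangle.$$

The last two terms sum to at least −t²‖ξ‖²/(1−t)². Taking expectations proves Eq.(12). (Q.E.D.)

### 4.2 Well-Posed Case

**Theorem 1.** *For every well-posed V and every U ≥ 1, both approaches satisfy*

$$\frac{UL}{80}\le\mathcal E\le10\,UL.\tag{13}$$

*Moreover, let η = N/L if U ≥ N, and η = N/L + 1/U otherwise. Then, with an absolute constant C,*

$$\left|\frac{\mathcal E}{UL}-1\right|\le C\eta^{1/3}.\tag{14}$$

(Proof) *Upper bounds.* This part holds for any V. Take (B,D) from the second half of Eq.(9). For c > 0, let W equal cD on B and zero elsewhere. Then A_w ⪰ cI, so T_w ⪰ c(1+c)^{-1}I. Also

$$\ell(w)\le h_B(D)+N\log(1+c).$$

This follows from D_mm ≥ 1 in the VB case, and from I ⪯ V_B D V_B^t in the EB case. Lemma 2 now gives

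$$\|R\|^2\le U(1+1/c)\{L+0.58N+N\log(1+c)\}.$$

For c = 1 this is at most 4.55UL, and Eq.(11) gives 𝓔 ≤ 10UL. For c = L/N, we obtain 𝓔 ≤ UL(1+O(√(N/L))).

*A separable bound on ℓ.* Write G = V^tV and K = G^{-1}. In the VB case, put δ_m = 1. In the EB case, let δ_m be the squared distance from v_m to the span of v₁, …, v_{m−1}, so that Π_m δ_m = det G. In both cases, δ_mK_mm ≥ 1 and

$$\ell(w)\ge\sum_m\log(1+\delta_mw_m).\tag{15}$$

To see Eq.(15) in the EB case, expand det(I+GW) = Σ_J det G_J Π_{m∈J} w_m over the principal submatrices G_J. Gram-Schmidt orthogonalization within J gives det G_J ≥ Π_{m∈J} δ_m.

*A certificate.* For D = diag(D₁,…,D_N) ⪰ K, put s_m = 1 + log(δ_mD_m) ≥ 1. By Eq.(9),

$$\sum_ms_m=N+h_B(D)\ge L.$$

Choose D ⪰ K to minimize ½Σ_m s_m². A minimizer exists by coercivity. Since the feasible set is convex, D also minimizes the linearization Σ_m (s_m/D_m)D′_m over diagonal D′ ⪰ K. This semidefinite program is strictly feasible. By duality, there is Γ ⪰ 0 with

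$$\Gamma_{mm}=s_m/D_m,\qquad (D-K)\Gamma=0.\tag{16}$$

The certificate in [9] is the analogous one for the objective det D. Our objective is chosen so that the weights s_m fit the inequality in Eq.(18) below.

*An eliminable field.* Let g be an N × U matrix, with rows g_m, whose columns lie in the range of Γ. Then Kg = Dg. Put θ₀ = VKg, so that ‖θ₀‖² = Σ_m D_m‖g_m‖². Since Σ_w = V(K+W)V^t and K ⪯ D,

$$\langle\theta_0,\Sigma_w^{-1}\theta_0\rangle=\langle Dg,(K+W)^{-1}Dg\rangle\ge\langle Dg,(D+W)^{-1}Dg\rangle.$$

Therefore

$$\langle\theta_0,T_w\theta_0\rangle\le\sum_mD_m\|g_m\|^2\frac{w_m}{D_m+w_m}.\tag{17}$$

For q, ω > 0, concavity of the logarithm and log(1+ω) ≥ ω/(1+ω) give

$$1+\log q\le\log(1+\omega)+\frac q{1+\omega}\le\frac{q+\omega}{\omega}\log(1+\omega).\tag{18}$$

Taking q = δ_mD_m and ω = δ_mw_m, we get s_m w_m/(D_m+w_m) ≤ log(1+δ_mw_m), which also holds at w_m = 0. By Eqs.(15) and (17), θ₀ is thus eliminable with slack

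$$\Delta=\sum_m\big(D_m\|g_m\|^2-Us_m\big)_+ .$$

*Lower bounds.* Draw the columns of g independently from 𝒩(0,κΓ), where 0 < κ < 1. Then D_m‖g_m‖² = Us_mκχ_m, where χ_m has mean 1 and variance 2/U. The inequality (y−a)₊ ≤ y²/(4a), for a > 0, gives

$$\mathbb E(\kappa\chi_m-1)_+\le\frac{\kappa^2}{2U(1-\kappa)}.$$

Averaging Eq.(12) over g, we obtain

$$\frac{\mathcal E}U\ge\Big(t^2\kappa-\frac{t\kappa^2}{2U(1-t)(1-\kappa)}\Big)\sum_ms_m-\frac{t^2N}{(1-t)^2}.\tag{19}$$

The choice t = 1/2, κ = 1/5 gives 𝓔 ≥ UL/40 − NU. Adding Eq.(5) gives 𝓔 ≥ UL/80.

The choice t = κ = 1−ε gives

$$\frac{\mathcal E}{UL}\ge1-3\varepsilon-\varepsilon^{-2}\Big(\frac NL+\frac1U\Big).$$

If U ≥ N, we can instead choose g with gg^t = UΓ. Then Δ = 0, and Eq.(12) gives the same bound without the term 1/U. In either case, ε = η^{1/3} yields 𝓔/(UL) ≥ 1 − 4η^{1/3} when η < 1. This inequality is trivial when η ≥ 1. (Q.E.D.)

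### 4.3 Ill-Posed Case

With redundant columns, the estimator may use different bases for different data. The next theorem limits what it can gain in this way.

**Theorem 2.** *For every V of rank N and every U ≥ N, both approaches satisfy*

$$\frac{UL}{37(1+\log N)}\le\mathcal E\le10\,UL.\tag{20}$$

*The upper bound holds for every U ≥ 1.*

(Proof) The upper bound was shown above. For the lower bound, we build a good basis from a small value of 𝓔.

*No large field is eliminable.* Suppose that S ⪰ 0 satisfies tr(ST_w) ≤ ℓ(w) for all w. Since U ≥ N, there is θ₀ with θ₀θ₀^t = US, and it is eliminable with zero slack. Lemma 3 with t = 1/2, together with Eq.(5), gives tr S ≤ 8𝓔/U. Put τ = 9𝓔/U. It follows that, for every S ⪰ 0 of trace one, some w′ satisfies

$$\ell(w')<\tau\operatorname{tr}(ST_{w'}).\tag{21}$$

*Covering all directions.* We use the matrix exponential potential of [12]. Put ψ(w) = log tr exp(−A_w), and let w minimize the continuous and coercive function

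$$\Phi(w)=\ell(w)+2\tau\max\{\psi(w),-2\}.$$

Suppose that ψ(w) > −1. Take w′ from Eq.(21) with S = exp(−A_w)/tr exp(−A_w), and put z = tr(ST_{w′}) ∈ (0,1]. We have A_{w′} ⪰ T_{w′} and exp(−T_{w′}) ⪯ I − T_{w′}/2. Monotonicity of the trace exponential and the Golden-Thompson inequality tr e^{P+Q} ≤ tr(e^Pe^Q) then give

$$\psi(w+w')\le\psi(w)+\log(1-z/2)\le\psi(w)-z/2.$$

The right side exceeds −2. Hence Φ(w+w′) ≤ Φ(w) + ℓ(w′) − τz < Φ(w), a contradiction.

Thus ψ(w) ≤ −1, which implies A_w ⪰ I. From Φ(w) ≤ Φ(0), we also have

$$\ell(w)\le2\tau(2+\log N).\tag{22}$$

*Extracting a basis.* The nonnegative vectors giving the same matrix A_w form a compact polytope, and the concave function ℓ attains its minimum there at a vertex. So we may assume that w has at most N(N+1)/2 ≤ N² nonzero elements.

Choose B to maximize the absolute determinant of N of the vectors √w_m v_m. By Cramer's rule, each of these vectors is a combination of the chosen ones with coefficients in [−1,1]. Hence

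$$I\preceq A_w\preceq N^3V_BW_BV_B^t,$$

so D = N³W_B satisfies D ⪰ K_B. For both approaches, h_B(D) ≤ 3N log N + ℓ(w). Eqs.(9), (22) and (5) now give

$$L\le N+3N\log N+18(2+\log N)\frac{\mathcal E}U\le(37+21\log N)\frac{\mathcal E}U.$$

(Q.E.D.)

The lower bounds in Theorems 1 and 2 use the estimator only through Lemma 3 and Eq.(5). They therefore also hold for any descent method on F started from w = 0, whether or not it finds the global minimum.

### 4.4 Necessity of Logarithmic Factor

Duplicating a column of a well-posed lead field changes neither θ̂ nor L. So the order of the upper bound in Eq.(20) is attained in the ill-posed case. We now show that the order of the lower bound is attained too.

**Theorem 3.** *For infinitely many N, there is a lead field of rank N with M < 2N such that, for every U ≥ 1 and both approaches,*

$$\mathcal E\le\frac{23\,UL}{\log N}.\tag{23}$$

(Proof) *Construction.* We embed the standard integrality gap instance for set cover [13]. Fix d ≥ 4 and p = 2^{d−1}. Let 𝓘 be the set of the 2p−1 nonzero vectors of 𝔽₂^d, and put C_j = {i ∈ 𝓘 : i·j = 1} for j ∈ 𝓘. Each C_j has p elements, and each i lies in p of these sets. Any cover of 𝓘 needs at least d sets, because fewer than d vectors are all orthogonal to some nonzero i.

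The field space is the orthogonal sum of ℝ^𝓘 and p-dimensional spaces H_j, j ∈ 𝓘. Thus N = (2p−1)(p+1) ≤ 4^d. Let E_j be spanned by the coordinate vectors e_i with i ∈ C_j.

For l = 1,…,2p, choose unit vectors α_jl ∈ E_j and β_jl ∈ H_j with two properties:

1. The vectors α_jl + β_jl form a basis of E_j ⊕ H_j.
2. Any p of the vectors β_jl are linearly independent.

Such a choice is obtained by perturbing the pairs (e_i, ±f_i), where (f_i)_{i∈C_j} is an orthonormal basis of H_j. The columns of V are

$$v_{jl}=\varepsilon\alpha_{jl}+\sqrt{1-\varepsilon^2}\,\beta_{jl},$$

so M = 2p(2p−1) < 2N. Put Λ = log ε^{-2} and let ε → 0. Below, c, c′ > 0 and the implied constants do not depend on ε or U.

*The error is small.* Let Π_j be the projection onto E_j ⊕ H_j. By the first property, Σ_l v_jl v_jl^t ⪰ cε²Π_j. Take w equal to 1/(cε²) on the j-th block and zero elsewhere. Then T_w ⪰ Π_j/2 and ℓ(w) ≤ 2pΛ + O(1). Lemma 2 gives

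$$\|\Pi_jR\|^2\le U(4p\Lambda+O(1)).$$

Let R₀ be the component of R in ℝ^𝓘. Summing over j counts each of its coordinates p times, so ‖R₀‖² ≤ U(8pΛ + O(1)).

Next, apply Lemma 2 with a single nonzero element of w tending to zero. This gives ‖v_jl^tR‖² ≤ U. Since ε‖R₀‖ = O(√U), we get ‖β_jl^tR‖ = O(√U). The components of R in the spaces H_j therefore have squared norm O(U). By Eq.(11),

$$\mathcal E\le(8+o(1))\,Up\Lambda.\tag{24}$$

*Every basis is bad.* Fix a basis B and i ∈ 𝓘. Solve Vx = e_i with x supported on B. Since K_B = V_B^{-1}(V_B^{-1})^t, we have x_m² ≤ (K_B)_{mm} for m ∈ B.

The i-th coordinate of the equation shows that some block j with i ∈ C_j has Σ_l x_jl² ≥ cε^{-2}. The H_j component shows that Σ_l x_jl β_jl = 0. By the second property, every nonzero solution of this last equation has at least p+1 nonzero elements. By compactness of the set of its unit solutions, at least p+1 of the numbers x_jl² are at least c′ε^{-2}.

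As i varies, these blocks cover 𝓘, so there are at least d of them. Hence K_B has at least dp diagonal elements that are at least c′ε^{-2}, and the others are at least one. Eq.(6) gives

$$\log\operatorname{per}K_B\ge dp\Lambda-O(1).$$

Scaling the rows of V_B shows that log det K_B = (2p−1)Λ + O(1). There are finitely many bases, and they do not depend on ε ∈ (0,1). Therefore

$$L_{\rm VB}\ge L_{\rm EB}\ge(d-2)p\Lambda-O(1)\ge\tfrac12dp\Lambda-O(1).$$

With Eq.(24), this gives 𝓔 ≤ (16+o(1))UL/d. Since d ≥ log N/log 4 and 16 log 4 < 23, Eq.(23) holds for small ε. (Q.E.D.)

## 5 Discussion

### 5.1 Features

*Small correlations do not suffice.* Let all the off-diagonal elements of G = V^tV equal −1/N. Then K = N(N+1)^{-1}(I + **11**^t), where **1** is the vector of ones. We have

$$\operatorname{per}(I+\mathbf 1\mathbf 1^t)=N!\sum_{k=0}^N\frac1{k!},\qquad \det K\le N+1.$$

So L = N log N + O(log N) for both approaches. By Theorem 1, their worst case errors are of order log N times the ML error, for every U. Yet the correlations tend to zero, and every variance inflation factor K_mm is below 2.

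*The VB approach can lose a factor N against the EB approach.* For a well-posed lead field,

$$L_{\rm VB}=L_{\rm EB}+\log(1/\det G).$$

Take G = λI + (1−λ)**11**^t with N ≥ 2 and 0 < λ < 1. Then K ⪯ I/λ and K_mm ≥ (1−1/N)/λ. Eqs.(6) and (7) give

$$L_{\rm VB}=N+N\log(1/\lambda)+O(1),\qquad L_{\rm EB}=N+\log(1/\lambda)+O(\log N).$$

For fixed U ≥ N, Eq.(14) shows that 𝓔_VB/𝓔_EB → N as λ → 0.

No well-posed lead field gives a larger order. Indeed, VDV^t ⪰ I implies D_mm ≤ det(VDV^t) for each m. Eq.(9) then gives L_VB ≤ 3N L_EB.

### 5.2 Comparison with Shrinkage Estimation

The alternative proposed in [3] applies x ↦ (1 − U/‖x‖²)₊ x to each scaled row of the minimum norm ML estimator. Each row moves by at most √U. Hence ‖R‖ ≤ M√U, and its worst case error is at most U(√N + M)² for every lead field.

For two sites with correlation ρ, this bound is below 12U. On the other hand, per K = (1+ρ²)/(1−ρ²)². For fixed U ≥ 2, Theorem 1 gives

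$$\mathcal E_{\rm VB}\sim2U\log\frac1{1-\rho^2}\qquad(|\rho|\to1).$$

Thus the two estimators are not comparable within a constant factor uniformly over lead fields. In the worst case for the fitted field, nonorthogonality can harm the VB approach arbitrarily more than the shrinkage estimation. This does not conflict with the good performance of the ARD on sparse currents, which the supremum in Eq.(4) does not measure.

## 6 Conclusions and Future Work

For well-posed lead fields, the worst case errors of the limiting VB estimator and of the EB estimator are determined within constant factors by a permanent. The leading constant is one when L/N is large and, in addition, U is large or U ≥ N. For ill-posed lead fields with U ≥ N, the best basis determines the errors within a factor of order log N, and this factor cannot be removed.

Matching bounds for ill-posed lead fields with U < N remain open, as does the leading constant for small U. We have also not treated unknown noise variance or the smoothness prior of [2].

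## A Proof of Lemma 1

The optimal factorized posterior is normal, and the variance of a_m^{(u)} does not depend on u [3]. Rescale so that the priors are b_m ∼ 𝒩(0,1) and a_m^{(u)} ∼ 𝒩(0,τ_m), where τ_m = n‖v⁰_m‖²c_a²c_b²/σ².

At one site, omit the index m. Let a ∈ ℝ^U and b be the posterior means, let σ_a² and σ_b² be the variances, and put x = ba. Up to a constant, twice the free energy is ‖Y−VX‖² plus the sum over the sites of

$$(\|a\|^2+U\sigma_a^2)(b^2+\sigma_b^2)-\|a\|^2b^2+\frac{\|a\|^2+U\sigma_a^2}{\tau}+b^2+\sigma_b^2-U\log\sigma_a^2-\log\sigma_b^2.$$

Substitute w = ‖a‖²/(Uσ_a²), ζ = (‖a‖²+Uσ_a²)/τ and k = τζσ_b². If a = 0, the optimal b is zero, and we read ‖x‖²/w as zero. Up to a constant, the site term becomes

$$\frac{\|x\|^2}w+U\log(1+w)+(k-1-\log k)+\Big\{\zeta+\frac r\zeta-(U-1)\log\zeta\Big\},$$

where r = (k + ‖x‖² + ‖x‖²/w)/τ.

The infimum φ(r) of the braces over ζ > 0 decreases to the finite value φ(0) as r ↓ 0. Subtract φ(0) and minimize over w and k. This leaves a penalty P_n(x) satisfying

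$$P_n(x)\ge P(x):=\min_{w\ge0}\Big\{\frac{\|x\|^2}w+U\log(1+w)\Big\},\qquad P_n(x)\to P(x).$$

The convergence follows by taking k = 1 and the minimizing w.

Let Q_n(X) and Q(X) be ‖Y−VX‖² plus the sums of these respective penalties. Minimizing over X before w shows that the fitted fields of the minimizers of Q are those in Eq.(2) with ℓ_VB.

Use the same noise ξ for every n. If X̂_n minimizes Q_n and X* minimizes Q, then

$$Q(\hat X_n)\le Q_n(\hat X_n)\le Q_n(X^*)\to Q(X^*).$$

Since Q is continuous and coercive, X̂_n is bounded and its cluster points minimize Q. The fitted field is almost surely unique, so VX̂_n → θ̂ almost surely. Finally, ‖Y−VX̂_n‖² ≤ Q_n(0) = ‖Y‖² + o(1) with a deterministic remainder. Dominated convergence gives convergence in mean square. (Q.E.D.)
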